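# Committee Size Sets the Error Floor of Dynamic Benchmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic benchmark alternates between fitting models and collecting the examples on which they fail. Shirali, Abebe, and Hardt showed that when model fitting has error $\epsilon$, the standard design can stall at risk $\Theta(\epsilon^2)$, while one hierarchical design reaches $\Theta(\epsilon^3)$. We show that the obstacle is the number $m$ of models in the committee that annotators attack. For every $m$ and every $\epsilon<1/2$, we determine exactly the best risk that any design can guarantee with unlimited rounds. This floor has order $\epsilon^{\lceil m/2\rceil+1}$, and for the standard design it equals $\epsilon^2/(2(1-\epsilon)^2)$. We then prove a dichotomy for individual hypothesis classes. Either the floor has the full order $\epsilon^{\lceil m/2\rceil+1}$, or it is zero for all small $\epsilon$, and a higher-order version of the star number decides which. As a consequence, the committee size that removes the floor for small $\epsilon$ is exactly $2^{d+1}-1$ for the worst class of VC dimension $d$, and exactly $2\lfloor d/2\rfloor+1$ for halfspaces in $\mathbb R^d$.

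## 1 Introduction

In a dynamic benchmark, annotators search for inputs that fool a model, and these inputs become training data for the next model (Nie et al., 2020; Kiela et al., 2021). Shirali et al. (2023) gave this process a theory. In their framework, model builders can reach error $\epsilon$ on any distribution they are handed, and annotators return the data distribution conditioned on a classifier's mistakes. The organizer may mix distributions and take majority votes of models.

They analyzed two designs. In the *path* design, annotators attack one model at a time. Three rounds give risk at most $11\epsilon^2$, and no number of rounds guarantees less than $\epsilon^2/8$. In a nine-round *hierarchical* design, annotators also attack majorities of three models, and the guarantee lies between $\epsilon^3/2$ and $543\epsilon^3$.

The second design differs from the first in its dependency structure, its final vote, and the classifiers it shows to annotators. The two analyses do not say which difference matters, or what other designs could achieve. We isolate the last one. The size of the classifier in the loop is a natural resource, since that classifier must be evaluated on every attempt while an annotator waits.

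### 1.1 Our contributions

We allow any schedule, any number of rounds, and a final vote of any size. The only restriction is that each classifier shown to annotators is a *committee* of at most $m$ models.

> **Question 1:** *What is the smallest risk that a dynamic benchmark with committees of size $m$ can guarantee?*

We answer this exactly. Let $k=\lceil m/2\rceil$, and define

$$
w(p)=\Pr[\mathrm{Bin}(2k-1,p)\ge k],\qquad M=\max_{0\le p\le1}(\epsilon-p)\,w(p),\qquad \varphi_m(\epsilon)=\frac{M}{\frac12-\epsilon+2M}. \tag{1}
$$

The answer is $\varphi_m(\epsilon)$. For the lower bound, we construct one finite instance that stalls all designs at once. For the upper bound, a design that shows annotators a random committee comes within a factor $1+\alpha$ of the floor in $\mathrm{poly}(m,1/\epsilon,1/\alpha)$ rounds.

| Committee size | Shirali et al. (2023) | This work, over all designs |
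|---|---|---|
| $m=1$ | between $\epsilon^2/8$ and $11\epsilon^2$ | $\epsilon^2/(2(1-\epsilon)^2)$ |
| $m=3$ | between $\epsilon^3/2$ and $543\epsilon^3$, for one design | $\varphi_3(\epsilon)=(8/9+o(1))\,\epsilon^3$ |
| any $m$ | not studied | $\varphi_m(\epsilon)=\Theta_m(\epsilon^{\lceil m/2\rceil+1})$ |

This floor is a worst case over hypothesis classes. Shirali et al. observed that their lower bounds already hold for classes of VC dimension four and six, which might suggest that simple classes are no easier.

> **Question 2:** *For which hypothesis classes can committees of size $m$ drive the risk to zero?*

We identify a single obstruction, which we call a *rooted $k$-star*. If a class contains arbitrarily large rooted $k$-stars, its floor lies between $(\epsilon/7)^{k+1}$ and $(4\epsilon)^{k+1}$ for every $\epsilon$. Otherwise its floor is zero for all sufficiently small $\epsilon$. No intermediate behavior occurs.

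Every VC class therefore has a critical committee size at which the floor disappears. It is $3$ for unions of any fixed number of intervals, $2\lfloor d/2\rfloor+1$ for halfspaces in $\mathbb R^d$, and $2^{d+1}-1$ for the worst class of VC dimension $d$.

### 1.2 Related works

Our framework is that of Shirali et al. (2023). Our lower bounds build on their idea of hiding a small set of persistent errors inside every error distribution. Here that set must stay hidden from every committee simultaneously.

Boosting has no floor, because it may reweight individual examples freely (Schapire, 1990; Freund, 1995). A benchmark can only mix the distributions that annotators return. Głuch and Urbanke (2021) boost from such error distributions, but the classifiers they submit combine polylogarithmically many models in the inverse target risk. The gradient-based schemes in the appendix of Shirali et al. also let the model in the loop grow.

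Learning from random counterexamples (Angluin and Dohrn, 2017; Braverman et al., 2026) uses the same kind of feedback. There the learner may propose any hypothesis it likes from the class. Our organizer can use only what an adversarial approximate risk minimizer has returned. The closest result on committee size is by Hanneke et al. (2021). They show that majorities of $O(d^*)$ hypotheses suffice for near-optimal learning from equivalence queries, where $d^*$ is the dual VC dimension. The underlying sparsification argument appears in Moran and Yehudayoff (2016), and we reuse it in Proposition 4.5. Our exact thresholds need a different argument.

Rooted $k$-stars extend the stars of Hanneke and Yang (2015). Our first design takes steps of the Frank–Wolfe type on a margin potential (Frank and Wolfe, 1956; Mason et al., 1999). For $m=1$, the bound on its final vote is related to second-moment bounds for majority votes (Lacasse et al., 2006). Our second design uses column generation, as in LPBoost (Demiriz et al., 2002). The halfspace calculation uses the classical Radon and moment-curve arguments, and a similar threshold near $d/2$ appears in Bárány et al. (1989).

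## 2 Problem formulation

Let $\mathcal H$ be a class of classifiers $\mathcal X\to\{-1,1\}$, let $f\in\mathcal H$ be the true classifier, and let $\mathcal D$ be the underlying distribution on $\mathcal X$. The *error set* of a classifier $h$ is $E_h=\{x: h(x)\ne f(x)\}$. Its *risk* on a distribution $\mathcal P$ is $R_{\mathcal P}(h)=\Pr_{\mathcal P}(E_h)$. Like Shirali et al., we work with distributions rather than samples.

Fix $\epsilon\in(0,1/2)$. An *$\epsilon$-approximate risk minimizer* $\mathcal A$ receives $\mathcal P$ and returns a *model* $h\in\mathcal H$ with $R_{\mathcal P}(h)\le\epsilon$. Its answer may depend on earlier calls, although our lower bounds do not use this. The requirement $h\in\mathcal H$ matters only in Section 4.

A *vote* is a classifier obtained from models by weighted majority votes, possibly nested. Weights are nonnegative, and ties go to a designated voter. The models involved are the vote's *members*. By induction on the nesting, votes have two properties:

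- **(V1)** If all members err at $x$, the vote errs at $x$.
- **(V2)** If each member errs at exactly one of $x$ and $x'$, so does the vote.

An *$m$-committee* is a vote with at most $m$ members. Annotators who attack a committee $g$ return $\overline{\mathcal D}_g=\mathcal D|_{E_g}$. By convention, $\overline{\mathcal D}_g=\mathcal D$ if $R_{\mathcal D}(g)=0$.

**Definition 2.1.** An *$m$-design* runs for a bounded number of rounds. In each round it calls $\mathcal A$ on a mixture of $\mathcal D$ and of distributions $\overline{\mathcal D}_g$, where each $g$ is an $m$-committee of models built earlier. At the end it outputs a vote, of any size, of the models built. Its choices may depend on those models and on the joint distribution of their errors under $\mathcal D$.

Path benchmarks are $1$-designs. The depth-two, width-three hierarchical benchmark is a $3$-design. The *floor* of a class is

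$$
F_m(\epsilon;\mathcal H)=\inf_{m\text{-designs}}\ \sup_{f,\mathcal D,\mathcal A}\ R_{\mathcal D}(\text{output}).
$$

The infimum includes designs of every length, and it is nonincreasing in $m$.

Shirali et al. also allow an initial distribution $\mathcal D_0\neq\mathcal D$. We take $\mathcal D_0=\mathcal D$, the case in which their guarantees are strongest. Both of our designs use the initial distribution only to obtain a first model, which may be any element of $\mathcal H$. Our upper bounds therefore hold for every $\mathcal D_0$.

**Notation.** Throughout, $k=\lceil m/2\rceil$ and $\gamma=1/2-\epsilon$, and $w$, $M$, $\varphi_m$ are as in (1). For a finitely supported distribution $\pi$ over models, the *error frequency* at $x$ is $p_\pi(x)=\Pr_{h\sim\pi}[x\in E_h]$. Thus $w(p_\pi(x))$ is the probability that the majority of $2k-1$ independent draws from $\pi$ errs at $x$. We write $\mathbf 1_h$ for the point mass at $h$ and $[n]=\{1,\dots,n\}$. Proofs not given in the text are in Appendix A.

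## 3 Random-committee dynamic benchmarks

Our first design keeps a distribution over past models and shows annotators a committee drawn from it.

> **Random-committee dynamic benchmarking.** Given a step size $\eta$ and a length $T$, let $h_0=\mathcal A(\mathcal D)$ and $\pi_0=\mathbf 1_{h_0}$. For $t=0,\dots,T-2$:
>
> 1. Let $\mathcal D_{t+1}$ have density proportional to $w(p_{\pi_t}(x))$ with respect to $\mathcal D$.
> 2. Let $h_{t+1}=\mathcal A(\mathcal D_{t+1})$.
> 3. Let $\pi_{t+1}=(1-\eta)\pi_t+\eta\mathbf 1_{h_{t+1}}$.
>
> Return the weighted majority vote of $h_0,\dots,h_{T-1}$ that has the least risk.

This is an $m$-design. The distribution $\mathcal D_{t+1}$ is the mixture of $\overline{\mathcal D}_g$ over all $g=\mathrm{maj}(u_1,\dots,u_{2k-1})$, with weights proportional to $R_{\mathcal D}(g)\prod_j\pi_t(u_j)$. If all these weights vanish, then $h_t$ has zero risk and we return it.

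The weights need not be computed. It is enough to draw a fresh committee for each candidate $x\sim\mathcal D$ and keep $x$ when the committee errs.

**Theorem 3.1.** *For any $m\ge1$, $\epsilon\in(0,1/2)$, and $\alpha\in(0,1]$, there are $\eta$ and*

$$
T=O\!\left(\frac{k^4}{\epsilon^3\alpha^2}\log\frac1{\alpha\epsilon}\right)
$$

*such that, for any $\mathcal H$, $f$, $\mathcal D$, and $\epsilon$-approximate risk minimizer, the random-committee benchmark returns a classifier of risk at most $(1+\alpha)\varphi_m(\epsilon)$.*

The proof has two steps. A potential function decreases until, in some round, a model drawn from $\pi_t$ is nearly as accurate on $\mathcal D_{t+1}$ as a new model is required to be. We then convert that $\pi_t$ into a vote by giving one random model some extra weight. The plain $\pi_t$-weighted vote errs on all points whose error frequency is slightly above $1/2$. The perturbed vote errs on only about half of them, which yields the exact constant.

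We next show that no design does better. Both of our lower bounds confine the model builders to a fixed pool.

**Lemma 3.2.** *Let $u_1,\dots,u_n\in\mathcal H$, and let $p(x)$ be the fraction of them that err at $x$. Suppose that $\mathbb E_{\mathcal D}[p]\le\epsilon$, and that $\mathbb E_{\overline{\mathcal D}_g}[p]\le\epsilon$ for every $m$-committee $g$ with members among the $u_i$. Then there is an $\epsilon$-approximate risk minimizer under which every $m$-design builds only models among the $u_i$.*

*Proof.* Let $\mathcal A(\mathcal P)$ be the first $u_i$ with $R_{\mathcal P}(u_i)\le\epsilon$, or $f$ if there is none. Suppose all models built so far are among the $u_i$. Then the next mixture $\mathcal P$ satisfies $\frac1n\sum_iR_{\mathcal P}(u_i)=\mathbb E_{\mathcal P}[p]\le\epsilon$, so the next model is also among the $u_i$. ∎

**Theorem 3.3.** *For any $m\ge1$, $\epsilon\in(0,1/2)$, and $0<r<\varphi_m(\epsilon)$, there are a finite class $\mathcal H$, a classifier $f\in\mathcal H$, a distribution $\mathcal D$, and an $\epsilon$-approximate risk minimizer such that the output of every $m$-design has risk at least $r$. This holds even if committees may be arbitrary Boolean functions of the predictions of $m$ models, and the output may be an arbitrary Boolean function of the predictions of all models built.*

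The distribution has two components. On the main one, the pool's models err independently at a rate slightly below $\epsilon$. On the other, they guess at random. No committee of size $m$ is accurate enough on the main component to expose the second one to the annotators.

### 3.1 The value of the floor

**Corollary 3.4.** *For all $m$ and $\epsilon$, we have $\sup_{\mathcal H}F_m(\epsilon;\mathcal H)=\varphi_m(\epsilon)$. Moreover:*

1. *The infimum of the risks guaranteed by path dynamic benchmarks is $\epsilon^2/(2(1-\epsilon)^2)$. This holds even if all mixture weights are fixed in advance and only the final vote depends on the run.*
2. *For fixed $m$ and $\epsilon\to0$,*
$$
\varphi_m(\epsilon)=(1+o(1))\binom{2k}{k}\frac{k^k}{(k+1)^{k+1}}\,\epsilon^{k+1}.
$$
3. *For fixed $\epsilon$ and $\delta\to0$, the least committee size that guarantees risk $\delta$ on all classes is*
$$
(2+o(1))\,\frac{\ln(1/\delta)}{\ln\frac{1}{4\epsilon(1-\epsilon)}}.
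$$
*A size of this form suffices with $O_\epsilon(\log^4(1/\delta))$ rounds.*

In particular, as long as annotators attack at most four models at a time, no added depth, width, or adaptivity can improve on the order $\epsilon^3$ of the hierarchical benchmark.

## 4 Minimax dynamic benchmarks

The instance behind Theorem 3.3 needs many models with independent errors, and a given class may not contain them. The following configuration is what a class must contain in order to stall every design.

**Definition 4.1.** Let $n>k$. A *rooted $k$-star of size $n$* in $\mathcal H$ consists of classifiers $f,u_1,\dots,u_n\in\mathcal H$, a *root* $x_0\in\mathcal X$, and a point $x_S\in\mathcal X$ for each $k$-element set $S\subseteq[n]$, such that for all $i$ and $S$,

$$
u_i(x_0)\ne f(x_0),\qquad\qquad u_i(x_S)\neq f(x_S)\iff i\in S.
$$

For $k=1$, removing the root leaves a star in the sense of Hanneke and Yang (2015).

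To exploit the absence of such configurations, we hand the model builders the mixture on which the best existing model is worst.

> **Minimax dynamic benchmarking.** Given a target $\delta\in(0,1)$ and a slack $\tau\in(0,1)$, let $h_0=\mathcal A(\mathcal D)$. For $t=0,1,\dots$, let $\mathcal G_t$ contain the majority votes of all $(2k-1)$-tuples from $h_0,\dots,h_t$, with repetition allowed.
>
> 1. If some $g\in\mathcal G_t$ has $R_{\mathcal D}(g)\le\delta$, return $g$.
> 2. Find optimal $\mathcal P$ and $\pi$ in
> $$v_t=\max_{\mathcal P}\min_{s\le t}R_{\mathcal P}(h_s)=\min_\pi\max_{g\in\mathcal G_t}\mathbb E_{\overline{\mathcal D}_g}[p_\pi].$$
> Here $\mathcal P$ ranges over mixtures of $\{\overline{\mathcal D}_g:g\in\mathcal G_t\}$, and $\pi$ over distributions on $h_0,\dots,h_t$.
> 3. If $v_t\le\epsilon+\tau$, return the $\pi$-weighted majority vote. Otherwise let $h_{t+1}=\mathcal A(\mathcal P)$.

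The equality in step 2 is the minimax theorem for finite games.

**Theorem 4.2.** *Suppose that, for some $n>k$, the class $\mathcal H$ has no rooted $k$-star of size $n$. Then $\mathcal H$ has finite VC dimension $d$, and there is $\epsilon_0=\epsilon_0(n,k)>0$ with the following property. For all $\epsilon\le\epsilon_0$ and $\delta\in(0,1)$, the minimax benchmark with $\tau=\epsilon$ returns a classifier of risk at most $\delta$ within $e(d+1)\big(2e/(\epsilon\delta)\big)^d$ rounds. In particular, $F_m(\epsilon;\mathcal H)=0$.*

The main point is that if the design stops in step 3, its output equals $f$ everywhere. Otherwise one of its errors serves as a root, and a Ramsey argument extracts a large rooted $k$-star from the models already built.

The converse holds for every $\epsilon$.

**Theorem 4.3.** *If $\mathcal H$ has rooted $k$-stars of every size $n>k$, then for all $\epsilon\in(0,1/2)$,*

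$$
(\epsilon/7)^{k+1}\le F_m(\epsilon;\mathcal H)\le(4\epsilon)^{k+1}.
$$

Every class falls under exactly one of these two theorems.

### 4.1 The critical committee size

Let $m^*(\mathcal H)$ be the least $m$ such that $F_m(\epsilon;\mathcal H)=0$ for some $\epsilon>0$. By Theorems 4.2 and 4.3, $m^*(\mathcal H)=2k^*-1$, where $k^*$ is the least $k$ for which the rooted $k$-stars in $\mathcal H$ have bounded size.

**Theorem 4.4.** *Let $d,s\ge1$.*

1. *The maximum of $m^*(\mathcal H)$ over classes of VC dimension at most $d$ is $2^{d+1}-1$.*
2. *For affine halfspaces in $\mathbb R^d$, $m^*=2\lfloor d/2\rfloor+1$.*
3. *For unions of at most $s$ intervals in $\mathbb R$, $m^*=3$.*

So the $\epsilon^2$ barrier for single models already occurs in VC dimension one. The $\epsilon^3$ barrier for all $3$-designs occurs in VC dimension two, and not in dimension one.

Shirali et al. exhibit their $\epsilon^3$ bound on unions of three intervals. By part 3, the bound on that class is specific to their schedule. For small $\epsilon$, committees of the same size can reach any target risk.

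The threshold $\epsilon_0$ comes from a Ramsey number and can be very small. For larger $\epsilon$, standard sparsification gives the following.

**Proposition 4.5.** *There is an absolute constant $C$ such that the following holds for every $\epsilon\in(0,1/2)$. If $\mathcal H$ has dual VC dimension $1\le d^*<\infty$ and $m\ge Cd^*/\gamma^2$, then $F_m(\epsilon;\mathcal H)=0$.*

Here $d^*$ is the VC dimension of the family of functions $h\mapsto h(x)$ indexed by $x\in\mathcal X$. Assouad (1983) showed that $d^*<2^{d+1}$ and $d<2^{d^*+1}$. Hence, for every fixed $\epsilon<1/2$, the committee size that removes the floor for all classes of VC dimension $d$ is $\Theta_\epsilon(2^d)$.

## 5 Discussion

With unlimited rounds, the guarantee of a dynamic benchmark is governed by the classifier that annotators face. Each two additional committee members gain one power of $\epsilon$, until the committee reaches the critical size of the class and the floor vanishes. Below that size, a larger final vote cannot compensate.

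Our results concern binary labels, realizable problems, and ideal annotators, all at the population level. The lower bounds rely on the rule that the organizer mixes datasets and does not reweight individual examples. The upper bounds ignore the cost of estimating risks and of solving the game in Section 4.

Two quantitative questions remain open. We do not know whether the number of rounds in Theorem 4.2 can be made polylogarithmic in $1/\delta$ at the critical size. We also do not know the largest $\epsilon$ at which committees of size $2^{d+1}-1$ suffice for all classes of VC dimension $d$.

## A Additional statements and proofs

We first record some properties of $w$. We have $w(0)=0$, $w(p)+w(1-p)=1$, and

$$
w'(p)=k\binom{2k-1}{k}\big(p(1-p)\big)^{k-1}.
$$

Thus $w$ is increasing, and it is convex on $[0,1/2]$. On $(0,1/2]$, the ratio $w(p)/p$ is therefore nondecreasing and at most $1$. Integrating the derivative gives

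$$
\frac{w(p)}{p^k}=k\binom{2k-1}{k}\int_0^1 s^{k-1}(1-ps)^{k-1}\,ds.
$$

Hence

$$
w(p)/p^k\text{ is nonincreasing on }(0,1],\quad\text{or equivalently}\quad p\,w'(p)\le k\,w(p). \tag{2}
$$

The maximum defining $M$ is attained in $(0,\epsilon)$. Since $w(p)\ge p^k$ by (2),

$$
(\epsilon/2)^{k+1}\le M\le\epsilon\, w(\epsilon)\le1/4. \tag{3}
$$

Finally, let $c(p)=(p-\epsilon)w(p)$, so that $c\ge-M$ on $[0,1]$.

**Lemma A.1.** *For any finitely supported distribution $\pi$ over models, some weighted majority vote of the models in its support has risk at most*

$$
\frac{\mathbb E_{\mathcal D}[c(p_\pi)]+M}{\gamma+2M}.
$$

*Proof.* Let $Z=\gamma+2M$ and $U(p)=(c(p)+M)/Z\ge0$. Expanding gives

$$
c(p)+c(1-p)=\gamma+2\left(p-\tfrac12\right)\left(w(p)-\tfrac12\right)\ge\gamma,
$$

with equality at $p=1/2$. Therefore

$$
U(p)+U(1-p)\ge1,\qquad U(1/2)=1/2. \tag{4}
$$

For $p\in(0,1/2]$, let $\ell(p)=(1-U(1-p))/p$. Then

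$$
Z\ell(p)=1-\frac{1/2-M}{p}+\frac{w(p)}p(1-p-\epsilon),
$$

$$
Z\ell'(p)=\frac{1/2-M}{p^2}-\frac{w(p)}p+\left(\frac{w(p)}p\right)'(1-p-\epsilon).
$$

In the derivative, the first term is at least $1$ by (3), the second is at least $-1$, and the third is nonnegative. So $\ell$ is nondecreasing. Also $\ell(p)\to-\infty$ as $p\to0$, and $\ell(1/2)=1$. Hence $\Lambda=\max(0,\ell)$, with $\Lambda(0)=0$, is a continuous distribution function on $[0,1/2]$. It satisfies $p\Lambda(p)=\max(0,1-U(1-p))$ throughout that interval.

Draw $\theta$ with distribution function $\Lambda$, and independently draw $u\sim\pi$. Consider the weighted majority vote

$$
\mathrm{sign}\Big(\sum_h\pi(h)\,h+(1-2\theta)\,u\Big).
$$

Fix $x$ and write $p=p_\pi(x)$. Multiplied by $f(x)$, the argument of the sign equals $2(\theta-p)$ if $u$ errs at $x$, and $2(1-p-\theta)$ otherwise. Ties have probability zero.

If $p\le1/2$, the vote errs exactly when $u$ errs and $\theta<p$. By (4), this has probability

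$$
p\Lambda(p)=\max(0,1-U(1-p))\le U(p).
$$

If $p>1/2$, the vote is correct exactly when $u$ is correct and $\theta<1-p$. So it errs with probability

$$
1-(1-p)\Lambda(1-p)=\min(1,U(p))\le U(p).
$$

The expected risk is thus at most $\mathbb E_{\mathcal D}[U(p_\pi)]$. Some choice of $(\theta,u)$ does at least as well as the expectation. ∎

**Lemma A.2.** *Let $K=16k/\epsilon$ and $V(p)=c(p)+2M$. For all $p,s\in[0,1]$ with $|s-p|\le\epsilon/k$,*

$$
w(p)\le KV(p),\qquad w'(s)\le K^2V(p).
$$

*Proof.* Let $\bar p=\max(p,\epsilon)$. We first show that $w(\bar p)\le KV(p)$, which implies the first inequality. Put $q_1=k\epsilon/(k+1)$ and $q_2=(k+1)\epsilon/k<1$.

If $p\ge q_2$, then $\bar p=p$ and $V(p)\ge c(p)\ge(\epsilon/k)w(p)$. If $p<q_2$, then (2) and $M\ge(\epsilon-q_1)w(q_1)$ give

$$
w(\bar p)\le w(q_2)\le(1+1/k)^{2k}\,w(q_1)\le \frac{e^2(k+1)}{\epsilon}M\le KM\le KV(p).
$$

For the second inequality, let $\bar s=\max(s,\epsilon)$. Convexity on $[0,1/2]$ gives $w'(s)\le w'(\bar s)$. Since $\bar s\le(1+1/k)\bar p$, monotonicity and (2) give $w(\bar s)\le e\,w(\bar p)$. Using (2) once more,

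$$
w'(s)\le\frac k\epsilon\, w(\bar s)\le\frac{ek}{\epsilon}KV(p)\le K^2V(p).\qquad∎
$$

### Proof of Theorem 3.1

Take $K=16k/\epsilon$ and

$$
\eta=\frac{\alpha}{3K^2},\qquad T=1+\left\lceil\frac{18K^3}{\alpha^2}\ln\frac{k+1}{\alpha M}\right\rceil.
$$

By (3), $T$ has the stated order. If the design stops early, its output has zero risk, so assume it does not.

Write $p_t=p_{\pi_t}$ and $\Gamma_t=\mathbb E_{\mathcal D}[c(p_t)]$. By Lemma A.1, it suffices to find $t\le T-1$ with $\Gamma_t\le\alpha M$. Suppose there is none. Then for all $t\le T-1$,

$$
\mathbb E_{\mathcal D}[V(p_t)]=\Gamma_t+2M\le3\Gamma_t/\alpha. \tag{5}
$$

Let $W(p)=\int_0^pw(s)\,ds$ and $\Phi_t=\mathbb E_{\mathcal D}[W(p_t)]$. Let $\chi_{t+1}$ be the indicator of $E_{h_{t+1}}$. Then $p_{t+1}-p_t=\eta(\chi_{t+1}-p_t)$, which has absolute value at most $\eta\le\epsilon/k$.

The guarantee of $\mathcal A$ on $\mathcal D_{t+1}$ says that $\mathbb E_{\mathcal D}[w(p_t)\chi_{t+1}]\le\epsilon\,\mathbb E_{\mathcal D}[w(p_t)]$. Taylor's theorem, Lemma A.2, and (5) now give

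$$
\begin{aligned}
\Phi_{t+1}&\le\Phi_t+\eta\,\mathbb E_{\mathcal D}\big[w(p_t)(\chi_{t+1}-p_t)\big]+\frac{\eta^2K^2}2\,\mathbb E_{\mathcal D}[V(p_t)]\\
&\le\Phi_t-\eta\Gamma_t+\frac{3\eta^2K^2}{2\alpha}\Gamma_t=\Phi_t-\frac\eta2\Gamma_t.
\end{aligned}
$$

Since $W\le w\le KV$, inequality (5) also gives $\Phi_t\le3K\Gamma_t/\alpha$. Therefore

$$
\Phi_{t+1}\le\Big(1-\frac{\alpha^2}{18K^3}\Big)\Phi_t.
$$

As $\Phi_0\le1$, the choice of $T$ implies $\Phi_{T-1}\le\alpha M/(k+1)$.

On the other hand, (2) gives

$$
W(p)\ge w(p)\int_0^p(s/p)^k\,ds=\frac{p\,w(p)}{k+1}\ge\frac{c(p)}{k+1}.
$$

So $\Gamma_{T-1}\le(k+1)\Phi_{T-1}\le\alpha M$, a contradiction. ∎

### Proof of Theorem 3.3

Let $q\in(0,\epsilon)$ attain the maximum defining $M$. Put

$$
\sigma=(1-2r)M-r\gamma=M-r(\gamma+2M).
$$

This is positive because $r<\varphi_m(\epsilon)$. Also $2r<1$. Fix an integer $n\ge2k(1+1/\sigma)$.

*The instance.* Let $\mathcal X=\{-1,1\}\times\{0,1\}^n$, and define

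$$
f(y,z)=y,\qquad u_i(y,z)=(-1)^{z_i}y,\qquad\mathcal H=\{f,u_1,\dots,u_n\}.
$$

Under $\mathcal D$, the label $y$ is uniform and is drawn independently of everything else. With probability $1-2r$, the bits $z_i$ are independent $\mathrm{Bernoulli}(q)$ variables. We call this component the *bulk*. With probability $2r$, they are independent fair bits. We call this component the *core*.

*Errors on the core.* On the core, the vector of predictions $(u_1,\dots,u_n)$ is independent of $y$. Every function of these predictions therefore errs on the core with probability exactly $1/2$, and so has risk at least $r$. It remains to check the hypotheses of Lemma 3.2, whose proof applies unchanged to the larger family of committees.

*Errors on the bulk.* Let $g$ be any Boolean function of the predictions of at most $2k$ of the $u_i$. Let $I$ be a set of exactly $2k$ indices that includes its members, and let $b$ be its error probability on the bulk.

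On the bulk, the predictions indexed by $I$ are independent noisy copies of a uniform label, with flip probability $q<1/2$. Any rule that follows their strict majority whenever there is one is Bayes optimal. The majority of the first $2k-1$ of them is such a rule, and its error is $w(q)$. Hence $b\ge w(q)$.

*The pool is accurate on every error distribution.* For $i\notin I$, the events $E_g$ and $E_{u_i}$ are independent within each component. Thus

$$
\Pr_{\mathcal D}(E_g\cap E_{u_i})-\epsilon\Pr_{\mathcal D}(E_g)=(1-2r)\,b\,(q-\epsilon)+r\gamma\le-\sigma.
$$

For $i\in I$, the left side is at most $1$. Its sum over all $i\in[n]$ is therefore at most $2k-(n-2k)\sigma\le0$. This is the condition $\mathbb E_{\overline{\mathcal D}_g}[p]\le\epsilon$.

Finally, $w(q)\le1/2$ implies $\epsilon-q\ge2M$, so

$$
\mathbb E_{\mathcal D}[p]-\epsilon=-(1-2r)(\epsilon-q)+2r\gamma\le-2\sigma<0.\qquad∎
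$$

**Lemma A.3.** *Let $\epsilon<\epsilon'<1/2$. Suppose an $m$-design guarantees risk $r$ against $\epsilon'$-approximate risk minimizers. Then risk $r$ is guaranteed against $\epsilon$-approximate ones by an $m$-design whose committees and mixture weights are fixed in advance, and in which only the output vote depends on the run.*

*Proof.* Let the given design have at most $T$ rounds. There are finitely many committees of $t$ models, viewed as Boolean functions of their predictions. A mixture available after $t$ rounds is therefore a point in a finite-dimensional simplex. Fix a finite subset $\mathcal N_t$ of this simplex that is within $\ell_1$-distance $\epsilon'-\epsilon$ of every point.

The new design builds one model for each sequence $(\nu_0,\dots,\nu_t)\in\mathcal N_0\times\dots\times\mathcal N_t$ with $t<T$, in order of length. It trains that model on the mixture $\nu_t$, formed from the $t$ models built for the proper nonempty prefixes of the sequence.

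Afterwards it simulates the given design. It answers each request by rounding the weights into $\mathcal N_t$ and looking up the model built for the sequence of rounded requests so far. That model has risk at most $\epsilon'$ on the requested mixture. The simulation is thus a valid run, and the new design returns its output. ∎

### Proof of Corollary 3.4

The equality $\sup_{\mathcal H}F_m(\epsilon;\mathcal H)=\varphi_m(\epsilon)$ follows from Theorems 3.1 and 3.3.

*Part 1.* For $m=1$ we have $w(p)=p$, $M=\epsilon^2/4$, and $\gamma+2M=(1-\epsilon)^2/2$, which gives the stated value. Theorem 3.3 applies to every path benchmark. For the upper bound, apply Lemma A.3 to the design of Theorem 3.1. The result mixes $\mathcal D$ with the error distributions of single earlier models, using fixed weights, and it outputs one weighted majority vote. It is therefore a path benchmark. Now let $\alpha\to0$ and $\epsilon'\to\epsilon$.

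*Part 2.* We have $w(p)=\binom{2k-1}kp^k(1+O_k(p))$, and the maximum of $(\epsilon-p)p^k$ is $k^k\epsilon^{k+1}/(k+1)^{k+1}$. The claim follows from $\gamma+2M\to1/2$ and $2\binom{2k-1}k=\binom{2k}k$.

*Part 3.* Evaluating at $p=k\epsilon/(k+1)$ and using (2) and (3) gives

$$
\frac{\epsilon\,w(\epsilon)}{e(k+1)}\le M\le\epsilon\,w(\epsilon).
$$

The binomial tail $w(\epsilon)$ has $k$ terms, and the largest is $\binom{2k-1}k\epsilon^k(1-\epsilon)^{k-1}$. Since $\gamma\le\gamma+2M\le1$, we obtain $\varphi_m(\epsilon)=(4\epsilon(1-\epsilon))^{k+o(k)}$ as $k\to\infty$.

Guaranteeing risk $\delta$ requires $\varphi_m(\epsilon)\le\delta$. By Theorem 3.1 with $\alpha=1$, it suffices that $\varphi_m(\epsilon)\le\delta/2$, and then $O_\epsilon(k^4)$ rounds are enough. ∎

**Lemma A.4.** *If $\mathcal H$ has VC dimension $d<\infty$, the minimax benchmark builds at most $e(d+1)\big(2e/(\tau\delta)\big)^d$ models.*

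*Proof.* We use the packing bound of Haussler (1995). It states that, for any distribution and any $\rho\in(0,1]$, a class of VC dimension $d$ contains at most $e(d+1)(2e/\rho)^d$ classifiers that pairwise disagree with probability greater than $\rho$.

Suppose that $h_{t+1}=\mathcal A(\mathcal P)$ is built, and let $s\le t$. Then $R_{\mathcal P}(h_s)\ge v_t>\epsilon+\tau$ and $R_{\mathcal P}(h_{t+1})\le\epsilon$. Hence $\Pr_{\mathcal P}[h_s\ne h_{t+1}]>\tau$.

Every $g\in\mathcal G_t$ has risk above $\delta$, so $\mathcal P$ has density at most $1/\delta$ with respect to $\mathcal D$. Therefore $\Pr_{\mathcal D}[h_s\ne h_{t+1}]>\tau\delta$, and the packing bound applies with $\rho=\tau\delta$. ∎

For $n>k$, Ramsey's theorem gives an integer $N=N(n,k)\ge n$ with the following property. In every red–blue coloring of the $k$-subsets of $[N]$, either some $n$-set has only red $k$-subsets, or some $(2k-1)$-set has only blue $k$-subsets.

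**Lemma A.5.** *Let $f\in\mathcal H$, let $\pi$ be a finitely supported distribution on $\mathcal H$, and put $\beta=1/(2N^{k+1})$. Suppose that:*

1. *some point $x_0$ has $p_\pi(x_0)\ge1/2$;*
2. *the majority vote of every $(2k-1)$-tuple from the support of $\pi$ errs at some point $x$ with $p_\pi(x)\le\beta$.*

*Then $\mathcal H$ has a rooted $k$-star of size $n$.*

*Proof.* Call a $k$-tuple from the support of $\pi$ *red* if its entries all err at a common point $x$ with $p_\pi(x)\le\beta$. Fix one such *witness* for each red tuple.

Let $\pi'$ be $\pi$ conditioned on erring at $x_0$. By the first assumption, $p_{\pi'}\le2p_\pi$ everywhere. Draw $u_1,\dots,u_N$ independently from $\pi'$. Color a $k$-set $S\subseteq[N]$ red if the tuple $(u_i)_{i\in S}$ is red, and in that case let $x_S$ be its witness. Color all other $k$-sets blue.

For $i\notin S$, the model $u_i$ is independent of $(u_j)_{j\in S}$. So the probability that $S$ is red and $u_i$ errs at $x_S$ is at most $2\beta=N^{-(k+1)}$. There are $\binom Nk(N-k)<N^{k+1}$ such pairs $(S,i)$. We may therefore fix an outcome in which none of these events occurs. In this outcome, for every red $S$, the model $u_i$ errs at $x_S$ if and only if $i\in S$.

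A majority of $2k-1$ models errs only where at least $k$ of them err. By the second assumption, every $(2k-1)$-subset of $[N]$ thus contains a red $k$-set. By the choice of $N$, some $n$-set $I$ has only red $k$-subsets. The classifiers $f$ and $(u_i)_{i\in I}$, the root $x_0$, and the witnesses $x_S$ for $S\subseteq I$ form a rooted $k$-star. ∎

### Proof of Theorem 4.2

If $\mathcal H$ shattered $\binom nk+1$ points, it would realize a rooted $k$-star of size $n$ on them. So $d\le\binom nk$, and Lemma A.4 gives the bound on the number of rounds.

Set $\epsilon_0=1/(4N^{k+1})$. If the design stops in step 1, its output has risk at most $\delta$. Suppose instead that it stops in step 3. Then every $g\in\mathcal G_t$ has positive risk and satisfies

$$
\mathbb E_{\mathcal D}[p_\pi\mid E_g]\le2\epsilon\le\beta.
$$

So $E_g$ contains a point $x$ with $p_\pi(x)\le\beta$, and the second assumption of Lemma A.5 holds. Since $\mathcal H$ has no rooted $k$-star of size $n$, the first assumption must fail. Thus $p_\pi(x)<1/2$ for every $x$, and the $\pi$-weighted majority vote equals $f$. ∎

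### Proof of Theorem 4.3

The upper bound is trivial for $\epsilon>1/4$. For $\epsilon\le1/4$, Theorem 3.1 and (3) give

$$
F_m(\epsilon;\mathcal H)\le\frac M\gamma\le4\epsilon\binom{2k-1}k\epsilon^k\le(4\epsilon)^{k+1}.
$$

For the lower bound, take a rooted $k$-star of size $n=\lceil2k/\epsilon\rceil$, so that $2k\le n\le2.5k/\epsilon$. Its points are distinct because their error patterns differ. Let its $f$ be the true classifier. Give weight $1$ to each $x_S$ and weight $\epsilon/2$ to $x_0$, and normalize to obtain $\mathcal D$.

We apply Lemma 3.2 to $u_1,\dots,u_n$. Here $p(x_0)=1$ and $p(x_S)=k/n\le\epsilon/2$. For any set that contains at least one $x_S$, the weighted sum of $p-\epsilon$ over that set is at most

$$
-\frac\epsilon2+\frac\epsilon2(1-\epsilon)<0.
$$

This applies to the whole domain. It also applies to the error set of every $m$-committee $g$. To see this, choose disjoint $k$-sets $S$ and $S'$ whose union contains the indices of all members of $g$. Each member errs at exactly one of $x_S$ and $x_{S'}$, so by (V2) the committee errs at one of them.

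Lemma 3.2 now confines every $m$-design to $u_1,\dots,u_n$. By (V1), its output errs at $x_0$. Since $\binom nk\le(en/k)^k\le(7/\epsilon)^k$, the risk of the output is at least

$$
\frac{\epsilon/2}{\binom nk+\epsilon/2}\ge\frac\epsilon4\left(\frac\epsilon7\right)^k\ge\left(\frac\epsilon7\right)^{k+1}.\qquad∎
$$

### Proof of Theorem 4.4

*Part 1.* Let $k=2^d$, and suppose that $\mathcal H$ has a rooted $k$-star of size $2^{d+1}$. Index its models by the vectors $a\in\{0,1\}^{d+1}$. For $j\in[d+1]$, the set $S_j=\{a:a_j=1\}$ has $k$ elements, and $u_a$ errs at $x_{S_j}$ exactly when $a_j=1$. So the $d+1$ points $x_{S_j}$ are shattered. A class of VC dimension at most $d$ therefore has no such star, and Theorem 4.2 gives $m^*\le2^{d+1}-1$.

For the matching example, let $k=2^d-1$. Take a domain consisting of a point $x_0$ and a point $x_S$ for each $k$-set $S\subseteq\mathbb N$. Let $f\equiv1$, and let $u_i$ equal $-1$ exactly at $x_0$ and at the points $x_S$ with $i\in S$. The class $\{f,u_1,u_2,\dots\}$ has rooted $k$-stars of every size, so $m^*>2k=2^{d+1}-2$ by Theorem 4.3.

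A shattered set of $d+1\ge2$ points would contain some $x_S$, and $2^d$ distinct classifiers would have to equal $-1$ there. Only $k<2^d$ do. Hence the VC dimension is at most $d$.

*Part 2.* A halfspace labels $x$ with $1$ if $A(x)\ge0$ and with $-1$ otherwise, where $A$ is an affine function.

Let $k=\lfloor d/2\rfloor+1$, and suppose there is a rooted $k$-star of size $d+2+k$. Let $A_i$ define $u_i$. By slightly increasing the constant terms, we may assume that no $A_i$ vanishes at a point of the star, without changing any label there.

Affine functions on $\mathbb R^d$ form a space of dimension $d+1$, so $\sum_{i\le d+2}\lambda_iA_i=0$ for some $\lambda\ne0$. After negating $\lambda$ if necessary, at most $\lfloor(d+2)/2\rfloor=k$ coefficients are positive. Extend their index set to a $k$-set $S$ using indices greater than $d+2$. The number $f(x_S)A_i(x_S)$ is negative for $i\in S$ and positive otherwise. So every term of

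$$
\sum_{i\le d+2}\lambda_i\,f(x_S)A_i(x_S)
$$

with $\lambda_i\neq0$ is negative, although the sum is zero. This contradiction and Theorem 4.2 give $m^*\le2\lfloor d/2\rfloor+1$.

The lower bound is trivial for $d=1$. For $d\ge2$, let $k=\lfloor d/2\rfloor$. Identify monic polynomials $Q$ of degree $2k$ with their coefficient vectors in $\mathbb R^{2k}\subseteq\mathbb R^d$. For $i\in[n]$, the map $Q\mapsto Q(i)$ is affine and defines a halfspace $u_i$. Take

$$
x_S(t)=\prod_{j\in S}\Big((t-j)^2-\tfrac14\Big),\qquad x_0(t)=t^{2k}-(n+1)^{2k}.
$$

Let $f$ be any halfspace that labels all these finitely many points with $1$. We have $x_0(i)<0$ for all $i\in[n]$, and $x_S(i)<0$ exactly when $i\in S$. This is a rooted $k$-star of arbitrary size $n$, so $m^*>2\lfloor d/2\rfloor$.

*Part 3.* Let $f$ be a short interval around $0$, and let $u_i$ be a short interval around $i$. With $x_0=0$ and $x_{\{i\}}=i$, these form rooted $1$-stars of every size. Hence $m^*\ge3$.

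Conversely, the endpoints of $n+1$ classifiers from the class cut the line into at most $4s(n+1)+1$ points and open intervals, on each of which all $n+1$ classifiers are constant. A rooted $2$-star of size $n$ needs at least $\binom n2$ different error patterns, which is impossible for large $n$. Hence $m^*\le3$. ∎

### Proof of Proposition 4.5

We use the uniform convergence theorem in the following form (see Li et al., 2001). There is an absolute constant $C_0$ such that, for any family of sets of VC dimension $d^*\ge1$, any distribution, any $\xi\in(0,1)$, and any integer $L\ge C_0d^*/\xi^2$, some sample of size $L$ approximates the probability of every set in the family to within $\xi$.

Choose $C$ so that $m\ge Cd^*/\gamma^2$ implies $2k-1\ge16C_0d^*/\gamma^2$. Run the minimax benchmark with $\tau=\gamma/2$. The VC dimension of $\mathcal H$ is finite by Assouad's inequality, so the number of rounds is bounded by Lemma A.4.

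Let $\pi$ be the distribution found in step 2 of some round. Apply the theorem with $\xi=\gamma/4$ to $\pi$ and the sets $\{h:h(x)=1\}$ for $x\in\mathcal X$. This gives a $(2k-1)$-tuple of built models in which, at every $x$, the fraction that err is within $\gamma/4$ of $p_\pi(x)$.

The majority vote of this tuple belongs to $\mathcal G_t$, has positive risk, and errs only where $p_\pi>1/2-\gamma/4$. Therefore

$$
v_t\ge\frac12-\frac\gamma4=\epsilon+\frac{3\gamma}4>\epsilon+\tau.
$$

So the design never stops in step 3. It stops in step 1 with risk at most $\delta$, and $\delta$ is arbitrary. ∎
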